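# Projection and contraction algorithms with nonsummable outer perturbations, and the exact extent of their perturbation resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gibali, Jiang and Ke proved that the projection and contraction algorithms for monotone Lipschitz variational inequalities converge weakly under summable outer perturbations. We prove weak convergence, in every real Hilbert space, under all perturbations $a^k+b^k-b^{k+1}$ with $\{a^k\}$ absolutely summable and $\{b^k\}$ square summable. In $\mathbb R^n$, $n\ge2$, this class is exact: every other perturbation sequence makes the iterates unbounded for some planar rotation and some admissible step sizes. The $O(1/t)$ ergodic rate extends to the new class. The convergence theorem needs no Lipschitz continuity, and for mappings that are uniformly continuous on bounded sets it allows prescribed step sizes without a line search.

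## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$. The variational inequality (VI) problem asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in C.\tag{1.1}$$

The projection and contraction algorithms (PC-algorithms) of He [9] and Sun [16] begin each iteration as the extragradient method [11] does, with

$$y^k=P_C(x^k-\beta_kF(x^k)).\tag{1.2}$$

They then form $d^k=x^k-y^k-\beta_k(F(x^k)-F(y^k))$ and $\rho_k=\langle x^k-y^k,d^k\rangle/\|d^k\|^2$. With $\gamma\in(0,2)$ and an outer perturbation $e^k$, the two updates are

$$\text{(PC-algorithm I)}\qquad x^{k+1}=x^k-\gamma\rho_kd^k+e^k,\tag{1.3}$$

$$\text{(PC-algorithm II)}\qquad x^{k+1}=P_C(x^k-\gamma\rho_k\beta_kF(y^k)+e^k).\tag{1.4}$$

The step sizes $\beta_k>0$ are usually required to satisfy, for a fixed $\nu\in(0,1)$,

$$\beta_k\|F(x^k)-F(y^k)\|\le\nu\|x^k-y^k\|.\tag{1.5}$$

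We use two conditions on the problem.

**Condition 1.1.** The set $SOL(C,F)$ of solutions of (1.1) is not empty.

**Condition 1.2.** $F$ is continuous and monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal H$.

Cai, Gu and He [4] obtained an $O(1/t)$ ergodic rate for the unperturbed algorithms. Dong, Gibali, Jiang and Ke [8] extended this rate to summable perturbations and proved the following.

**Theorem 1.3** ([8, Theorems 3.3 and 3.9]). *Let Conditions 1.1 and 1.2 hold, let $F$ be Lipschitz continuous, and let the step sizes satisfy (1.5) and $\inf_k\beta_k>0$. If $\sum_k\|e^k\|<\infty$, then both PC-algorithms converge weakly to a solution of (1.1).*

The lower bound on $\beta_k$ is implicit in [8], and some condition of this kind is needed (Remark 4.6). For PC-algorithm II, [8] also admits a perturbation inside (1.2), provided that it is both summable and small relative to $\|x^k-y^k\|$.

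Other work on PC-algorithms adds inertia [7], weakens monotonicity [17], or treats non-Lipschitz mappings by a line search [1]. For general deterministic outer perturbations, the convergence theorems known to us keep the summability assumption of quasi-Fejér analysis [6] and of superiorization [5]. Le, Mordukhovich and Théra [12] allow nonsummable errors in the proximal point and Tseng algorithms, but they regularize the problem and obtain approximate solutions.

If only the norms $\|e^k\|$ are known, summability cannot be weakened, as $F=0$, $C=\mathcal H$ shows. We ask instead which sequences of *vectors* the algorithms tolerate. Define

$$\mathcal E(\mathcal H)=\Big\{\{e^k\}_{k\ge0}:\ e^k=a^k+b^k-b^{k+1},\ \ \sum_k\|a^k\|<\infty,\ \ \sum_k\|b^k\|^2<\infty\Big\}.\tag{1.6}$$

For example, $e^k=(-1)^k(k+1)^{-p}v$ belongs to this class for every $p>1/2$. Our main result is the following.

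**Theorem 1.4.** *Consider either PC-algorithm, with step sizes satisfying (1.5) and $\sum_k\beta_k^2=\infty$.*

*(a) If Conditions 1.1 and 1.2 hold and $\{e^k\}\in\mathcal E(\mathcal H)$, then $\{x^k\}$ converges weakly to a solution of (1.1).*

*(b) Let $\mathcal H=\mathbb R^n$, $n\ge2$, and $\{e^k\}\notin\mathcal E(\mathbb R^n)$. Then there are a solvable problem with linear monotone $F$, and step sizes as above, for which $\{x^k\}$ is unbounded for every starting point.*

We prove (a) in a stronger form (Theorem 3.4). It allows any square summable perturbation inside (1.2), and it relaxes (1.5). As a consequence, $\beta_k=1/\sqrt{k+1}$ gives weak convergence for every solvable problem whose mapping is monotone and uniformly continuous on bounded sets. The closest line-search-free result we know is that of Wang, Liu and Yang [19] for Tseng's method with quasimonotone mappings. In infinite dimensions it gives convergence of the whole sequence under an additional growth condition.

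Several ideas come from earlier work. The condition $\sum\beta_k^2=\infty$ and the monotonicity of the residual along proximal iterates are due to Brézis and Lions [3]. Projection steps were treated as inexact proximal steps by Solodov and Svaiter [15], and comparison with exact orbits is surveyed in [13]. The substitution $x^k\mapsto x^k+b^k$ is familiar from the analysis of error feedback [10]. Necessary and sufficient conditions on deterministic noise, including a decomposition condition, were given by Wang, Chong and Kulkarni [18] in the different setting of stochastic approximation. To our knowledge, the characterization by (1.6) and the construction proving (b) are new.

Section 2 collects the tools. Section 3 proves convergence and the ergodic rate. Section 4 treats perturbation resilience and proves the converse results. Section 5 gives inertial and compensated variants.

## 2. Preliminaries

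For $v\in C$ let $N_C(v)=\{w:\langle w,p-v\rangle\le0\ \ \forall p\in C\}$, and let $N_C(v)=\emptyset$ for $v\notin C$. The projection $P_C$ is nonexpansive, and $v=P_C(x)$ if and only if $x-v\in N_C(v)$.

Under Condition 1.2, the operator $hF+N_C$ is maximal monotone for each $h\ge0$ [14, Theorem 3]. By Minty's theorem [2], for every $p\in\mathcal H$ there is a unique $J_hp\in C$ with

$$p-J_hp\in hF(J_hp)+N_C(J_hp).\tag{2.1}$$

We write $A=F+N_C$, so that $A^{-1}(0)=SOL(C,F)$.

**Lemma 2.1** (cf. [3]). *If $w\in Ap$ and $h\ge0$, then there is $w'\in A(J_hp)$ with $\|w'\|\le\|w\|$.*

*Proof.* Since $p\in C$, we have $J_0p=p$. For $h>0$ take $w'=(p-J_hp)/h$. Monotonicity of $A$ gives $\langle w-w',w'\rangle\ge0$. $\square$

**Lemma 2.2** (Opial; see [2]). *Let $S\subseteq\mathcal H$ be nonempty. Suppose that $\lim_k\|x^k-x\|$ exists for each $x\in S$ and that all weak cluster points of $\{x^k\}$ lie in $S$. Then $\{x^k\}$ converges weakly to a point of $S$.*

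The next lemma is a form of the usual quasi-Fejér estimate [6].

**Lemma 2.3.** *Let nonnegative numbers satisfy $\hat\alpha_k^2\le\alpha_k^2-\Delta_k+c_k$ and $\alpha_{k+1}\le\hat\alpha_k+\varepsilon_k$ for $m\le k<n$. Then*

$$\Big(\alpha_n^2+\sum_{k=m}^{n-1}\Delta_k\Big)^{1/2}\le\Big(\alpha_m^2+\sum_{k=m}^{n-1}c_k\Big)^{1/2}+\sum_{k=m}^{n-1}\varepsilon_k.\tag{2.2}$$

*If the hypotheses hold for all $k$ and $\sum_k(c_k+\varepsilon_k)<\infty$, then $\{\alpha_k\}$ converges and $\sum_k\Delta_k<\infty$.*

*Proof.* Put $Q_j=(\alpha_j^2+\sum_{m\le k<j}\Delta_k+\sum_{j\le k<n}c_k)^{1/2}$. The triangle inequality in $\mathbb R^2$ gives $Q_{j+1}\le Q_j+\varepsilon_j$, and (2.2) follows.

In the summable case, (2.2) with $m=0$ bounds $\{\alpha_k\}$ and $\sum_k\Delta_k$. Letting first $n$ and then $m$ tend to infinity gives $\limsup\alpha_n\le\liminf\alpha_m$. $\square$

The class $\mathcal E(\mathcal H)$ is a shift-invariant vector space. It contains all absolutely summable sequences, and each of its members is square summable.

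**Lemma 2.4.** *Each of the following implies $\{e^k\}\in\mathcal E(\mathcal H)$.*

*(i) The series $\sum_ke^k$ converges, and $\sum_k\|\sum_{j\ge k}e^j\|^2<\infty$.*

*(ii) $e^k=\lambda_kv^k$, where $\{\lambda_k\}$ is nonnegative, nonincreasing and square summable, and $\{v^k\}$ has bounded partial sums.*

*Proof.* For (i), take $a^k=0$ and $b^k=\sum_{j\ge k}e^j$. For (ii), put $V^k=\sum_{j<k}v^j$ and take $b^k=-\lambda_kV^k$ and $a^k=(\lambda_k-\lambda_{k+1})V^{k+1}$. $\square$

For a finitely supported real sequence $w=\{w_k\}_{k\ge0}$, set $w_{-1}=0$ and

$$\|w\|_*=\max\Big\{\sup_k|w_k|,\ \Big(\sum_{k\ge0}|w_k-w_{k-1}|^2\Big)^{1/2}\Big\}.$$

**Lemma 2.5.** *Let $\{e^k\}$ be a real sequence outside $\mathcal E(\mathbb R)$. For all $m\ge0$ and $\kappa,M>0$ there is a finitely supported $w$, vanishing for $k<m$, with $\|w\|_*\le\kappa$ and $|\sum_ke^kw_k|\ge M$.*

*Proof.* Suppose this fails for some $m,\kappa,M$. The pairs $(\{w_k\},\{w_k-w_{k-1}\})$, with $w$ finitely supported in $[m,\infty)$, form a subspace of $c_0\times\ell^2$. On this subspace, $\sum_ke^kw_k$ is a bounded linear functional. By the Hahn–Banach theorem there are $a\in\ell^1$ and $b\in\ell^2$ with

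$$\sum_ke^kw_k=\sum_ka^kw_k+\sum_kb^k(w_k-w_{k-1})$$

for all such $w$. Testing on unit vectors gives $e^k=a^k+b^k-b^{k+1}$ for $k\ge m$. After changing $a^0,\dots,a^{m-1}$, this holds for all $k$, a contradiction. $\square$

## 3. Convergence of the PC-algorithms with nonsummable outer perturbations

We analyze both algorithms together. A third update is included for use in Sections 4 and 5.

**Algorithm 3.1** (PC-algorithms with outer perturbations). Fix $\gamma\in(0,2)$ and $x^0\in\mathcal H$. Given $x^k$ and $\beta_k>0$, compute

$$y^k=P_C(x^k-\beta_kF(x^k)+e_1^k),\qquad u^k=x^k-y^k,$$

$$d^k=u^k-\beta_k(F(x^k)-F(y^k))+e_1^k,\qquad\rho_k=\frac{\max\{0,\langle u^k,d^k\rangle\}}{\|d^k\|^2},$$

with $\rho_k=1$ if $d^k=0$. Put $h_k=\gamma\rho_k\beta_k$ and use one of the updates

$$\begin{aligned}
&\text{(I)}&&x^{k+1}=x^k-\gamma\rho_kd^k+e_2^k,\\
&\text{(II)}&&x^{k+1}=P_C(x^k-h_kF(y^k)+e_2^k),\\
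&\text{(II}'\text{)}&&x^{k+1}=P_C(x^k-h_kF(y^k))+e_2^k.
\end{aligned}$$

The step sizes and perturbations may depend on the iterates in any way.

**Condition 3.2.** We have $\sum_k\beta_k^2=\infty$. Moreover, there are $\nu\in(0,1)$ and nonnegative sequences with $\sum_k\eta_k^2<\infty$ and $\delta_k\to0$ such that

$$\|d^k-u^k\|\le\nu\|u^k\|+\eta_k+\delta_k\min\{\beta_k,1\}\qquad\forall k\ge0.\tag{3.1}$$

Under (1.5), inequality (3.1) holds whenever $\sum_k\|e_1^k\|^2<\infty$. It also holds, with $\nu+\mu$ in place of $\nu$, whenever $\|e_1^k\|\le\mu\|u^k\|$ with $\mu<1-\nu$. In the latter case $\langle u^k,d^k\rangle\ge0$, so the maximum in $\rho_k$ has no effect. Thus [8, Algorithm 3.7] is covered.

In [8, Algorithm 3.1], the first perturbation is added to $y^k$ and subtracted again wherever $y^k$ is used. That algorithm is therefore update (I) with $e_1^k=0$.

For the rest of this section, let $e_2^k=a^k+b^k-b^{k+1}$ as in (1.6), and put

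$$z^k=x^k+b^k,\qquad D_k=\gamma(2-\gamma)\rho_k^2\|d^k\|^2,\qquad c_k=\frac{2+\gamma}{2-\gamma}\|b^k\|^2+\|b^{k+1}\|^2.$$

Then $\sum_kc_k<\infty$. The following lemma shows that $b^k$ enters the contraction inequality for $z^k$ only quadratically. It needs no assumption on $F$ or on the step sizes.

**Lemma 3.3.** *For each $k$ there is $\hat z^k$ with $\|z^{k+1}-\hat z^k\|\le\|a^k\|$ and*

$$\|\hat z^k-p\|^2\le\|z^k-p\|^2+2h_k\langle F(y^k),p-y^k\rangle-\tfrac12D_k+c_k\qquad\forall p\in C.\tag{3.2}$$

*Proof.* We omit the index $k$ where possible and write $r=\gamma\rho_k$. The definition of $y$ gives

$$d-\beta F(y)\in N_C(y),\tag{3.3}$$

and hence

$$r\langle d,p-y\rangle\le h\langle F(y),p-y\rangle\qquad\forall p\in C.\tag{3.4}$$

In every case $\rho\langle u,d\rangle=\rho^2\|d\|^2$, so

$$r^2\|d\|^2-2r\langle d,u\rangle=-D.\tag{3.5}$$

For update (I), take $\hat z=z-rd$. Then $z^{k+1}=\hat z+a^k$. Since $z-p=u+b^k+(y-p)$, relations (3.4) and (3.5) give

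$$\|\hat z-p\|^2\le\|z-p\|^2+2h\langle F(y),p-y\rangle-D-2r\langle d,b^k\rangle.\tag{3.6}$$

For update (II) put $b'=b^{k+1}$, and for update (II′) put $b'=b^k$. Define

$$\hat x=P_C(z-b'-hF(y)),\qquad\hat z=\hat x+b',\qquad g=z-\hat z.$$

For (II), nonexpansiveness of $P_C$ gives $\|z^{k+1}-\hat z\|\le\|a^k\|$. For (II′), we have $z^{k+1}=\hat z+a^k$.

Using $g-hF(y)\in N_C(\hat x)$, and then (3.4) at the point $\hat x\in C$, we get

$$\langle g,p-\hat x\rangle\le h\langle F(y),p-\hat x\rangle\le h\langle F(y),p-y\rangle-r\langle d,\hat x-y\rangle.$$

We also have $\hat x-y=u+b^k-b'-g$ and

$$\|\hat z-p\|^2=\|z-p\|^2-\|g\|^2+2\langle g,p-\hat x\rangle-2\langle g,b'\rangle.$$

Combining these with (3.5) yields

$$\begin{aligned}
&\|\hat z-p\|^2-\|z-p\|^2-2h\langle F(y),p-y\rangle\\
&\qquad\le-\|g\|^2-2\langle g,b'\rangle-2r\langle d,u+b^k-b'-g\rangle\\
&\qquad=-D-2r\langle d,b^k\rangle-\|g-rd+b'\|^2+\|b'\|^2.
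\end{aligned}\tag{3.7}$$

Finally, $r^2\|d\|^2=\gamma D/(2-\gamma)$, so

$$2r|\langle d,b^k\rangle|\le\tfrac12D+\frac{2\gamma}{2-\gamma}\|b^k\|^2.$$

Inserting this into (3.6) and (3.7) proves (3.2). $\square$

**Theorem 3.4.** *Let Conditions 1.1, 1.2 and 3.2 hold, and let $\{e_2^k\}\in\mathcal E(\mathcal H)$. Then the sequence $\{x^k\}$ of Algorithm 3.1 converges weakly to a point of $SOL(C,F)$.*

*Proof.* **Step 1: distances to solutions.** Let $x^*\in SOL(C,F)$. Monotonicity gives

$$\langle F(y^k),x^*-y^k\rangle\le\langle F(x^*),x^*-y^k\rangle\le0.$$

By (3.2) with $p=x^*$ and Lemma 2.3, the sequence $\|z^k-x^*\|$ converges and $\sum_kD_k<\infty$. Since $b^k\to0$, the sequence $\|x^k-x^*\|$ converges too. In particular, $\{x^k\}$ is bounded. This step does not use Condition 3.2.

**Step 2: indices with small residual.** Put

$$\bar\beta_k=\min\{\beta_k,1\},\qquad\sigma_k=\eta_k+\delta_k\bar\beta_k,\qquad\zeta_k=\rho_k\|d^k\|+\eta_k.$$

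Then $\sum_k\bar\beta_k^2=\infty$, and $\sum_k\zeta_k^2<\infty$ by Step 1.

If $\sigma_k\ge\frac{1-\nu}2\|u^k\|$, then $\|u^k\|\le2\sigma_k/(1-\nu)$. Otherwise $u^k\ne0$, and (3.1) gives $\|d^k-u^k\|\le\frac{1+\nu}2\|u^k\|$. In that case $\langle u^k,d^k\rangle\ge\frac{1-\nu}2\|u^k\|^2$ and $0<\|d^k\|\le2\|u^k\|$, so $\|u^k\|\le4\rho_k\|d^k\|/(1-\nu)$.

In both cases $\|d^k\|\le2\|u^k\|+\sigma_k$. Hence, with $K=12/(1-\nu)$,

$$\|u^k\|+\|d^k\|\le K(\zeta_k+\delta_k\bar\beta_k).\tag{3.8}$$

Since $\{\zeta_k\}$ is square summable and $\{\bar\beta_k\}$ is not, $\zeta_k/\bar\beta_k\to0$ along some infinite index set $\mathcal N_0$. Let

$$\mathcal N=\mathcal N_0\cup\{k:\zeta_k\le\delta_k\bar\beta_k\}.$$

For $k\notin\mathcal N$, (3.8) gives $\|u^k\|\le2K\zeta_k$. Therefore

$$\lim_{k\in\mathcal N,\ k\to\infty}\Big(\|u^k\|+\frac{\|d^k\|}{\beta_k}\Big)=0,\qquad\sum_{k\notin\mathcal N}\|u^k\|^2<\infty.\tag{3.9}$$

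**Step 3: comparison with proximal iterates.** For $n\ge\min\mathcal N$, let $m=m(n)$ be the largest element of $\mathcal N$ not exceeding $n$. Then $m(n)\to\infty$. Define

$$p^m=y^m,\qquad p^{k+1}=J_{h_k}p^k\quad(m\le k<n).$$

By (3.3), $d^m/\beta_m\in Ay^m$. Lemma 2.1 therefore provides $w^n\in Ap^n$ with $\|w^n\|\le\|d^m\|/\beta_m$. By (3.9), $w^n\to0$.

Let $m\le k<n$ and $q=p^k-p^{k+1}$. Monotonicity and (2.1) give

$$h_k\langle F(y^k),p^{k+1}-y^k\rangle\le h_k\langle F(p^{k+1}),p^{k+1}-y^k\rangle\le\langle q,p^{k+1}-y^k\rangle.$$

Taking $p=p^{k+1}$ in (3.2), we obtain

$$\begin{aligned}
\|\hat z^k-p^{k+1}\|^2&\le\|z^k-p^{k+1}\|^2+2\langle q,p^{k+1}-y^k\rangle+c_k\\
&=\|z^k-p^k\|^2-\|q\|^2+2\langle q,z^k-y^k\rangle+c_k\\
&\le\|z^k-p^k\|^2+\|u^k+b^k\|^2+c_k.
\end{aligned}$$

No index strictly between $m$ and $n$ lies in $\mathcal N$, and $z^m-p^m=u^m+b^m$. So (2.2) gives

$$\|z^n-p^n\|\le\Big(2\|u^m+b^m\|^2+\sum_{k>m,\ k\notin\mathcal N}\|u^k+b^k\|^2+\sum_{k\ge m}c_k\Big)^{1/2}+\sum_{k\ge m}\|a^k\|.$$

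By (3.9), the right side tends to zero as $n\to\infty$. Thus $\|x^n-p^n\|\to0$.

**Step 4: cluster points.** Suppose that $x^{n_j}\rightharpoonup\bar x$. Then $p^{n_j}\rightharpoonup\bar x$. For any $v\in C$ and $w\in Av$, we have $\langle w-w^{n_j},v-p^{n_j}\rangle\ge0$, and in the limit $\langle w,v-\bar x\rangle\ge0$. Maximality of $A$ gives $0\in A\bar x$. Step 1 and Lemma 2.2 finish the proof. $\square$

Theorem 1.4(a) is the case $e_1^k=0$, $\eta_k=\delta_k=0$. The term $\delta_k$ allows us to drop rule (1.5) altogether.

**Corollary 3.5.** *Let Conditions 1.1 and 1.2 hold, and let $F$ be uniformly continuous on bounded sets. Suppose that*

$$\beta_k\to0,\qquad\sum_k\beta_k^2=\infty,\qquad\sum_k\|e_1^k\|^2<\infty,\qquad\{e_2^k\}\in\mathcal E(\mathcal H).$$

*Then Algorithm 3.1 converges weakly to a solution of (1.1).*

*Proof.* Fix a ball and $\varepsilon>0$. Choose $r>0$ such that $\|F(x)-F(y)\|\le\varepsilon$ for points of the ball with $\|x-y\|\le r$. Subdividing segments shows that, on this ball,

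$$\|F(x)-F(y)\|\le(\varepsilon/r)\|x-y\|+\varepsilon.\tag{3.10}$$

In particular, $F$ is bounded on bounded sets. By Step 1 above, $\{x^k\}$ is bounded, and hence so is $\{y^k\}$.

Apply (3.10) on a ball containing both sequences. Since $\beta_k\to0$ and $\varepsilon$ is arbitrary,

$$\delta_k':=\max\Big\{0,\ \|F(x^k)-F(y^k)\|-\frac{\|u^k\|}{2\beta_k}\Big\}\to0.$$

Thus (3.1) holds with $\nu=1/2$, $\eta_k=\|e_1^k\|$ and $\delta_k=\delta_k'\max\{\beta_k,1\}$. $\square$

We next extend the ergodic rate of [4] and [8].

**Theorem 3.6.** *Let Conditions 1.1 and 1.2 hold, and let $\{e_2^k\}\in\mathcal E(\mathcal H)$. Suppose that $\Upsilon_t=\sum_{k=0}^t\rho_k\beta_k>0$, and put $y_t=\Upsilon_t^{-1}\sum_{k=0}^t\rho_k\beta_ky^k\in C$. Then*

$$\langle F(p),y_t-p\rangle\le\frac{\|z^0-p\|^2+M(p)}{2\gamma\Upsilon_t}\qquad\forall p\in C,$$

*where*

$$M(p)=\sum_kc_k+2\sup_k\|z^k-p\|\sum_k\|a^k\|<\infty.$$

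*If (3.1) holds with $\eta_k=\delta_k=0$ and $\beta_k\ge\underline\beta>0$, then $\Upsilon_t\ge(t+1)\underline\beta/2$, so the rate is $O(1/t)$.*

*Proof.* The number $M(p)$ is finite by Step 1 of the proof of Theorem 3.4. We have

$$\|z^{k+1}-p\|^2-\|\hat z^k-p\|^2\le2\|a^k\|\,\|z^{k+1}-p\|.$$

Together with (3.2) and monotonicity, this gives

$$2h_k\langle F(p),y^k-p\rangle\le\|z^k-p\|^2-\|z^{k+1}-p\|^2+c_k+2\|a^k\|\,\|z^{k+1}-p\|.$$

Summing over $k=0,\dots,t$ proves the estimate. For the last claim, $\|d^k-u^k\|\le\|u^k\|$ implies $\|d^k\|^2\le2\langle u^k,d^k\rangle$, so $\rho_k\ge1/2$. $\square$

## 4. The exact perturbation resilience of the PC-algorithms

### 4.1. Bounded perturbation resilience

In superiorization [5], the iterate is moved by $\lambda_kv^k$ before each step, with $\{v^k\}$ bounded, $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$. Resilience of the PC-algorithms to such moves is proved in [8, Theorems 4.4 and 4.7].

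Let $T_k$ denote one unperturbed step of PC-algorithm I or II with step size $\beta_k$.

**Theorem 4.1.** *Let Conditions 1.1 and 1.2 hold, and let $x^{k+1}=T_k(x^k+\lambda_kv^k)$. Suppose that rule (1.5) holds at the points $x^k+\lambda_kv^k$ and that $\sum_k\beta_k^2=\infty$. If $\{\lambda_kv^k\}\in\mathcal E(\mathcal H)$, then $\{x^k\}$ converges weakly to a solution of (1.1).*

*Proof.* The points $\tilde x^k=x^k+\lambda_kv^k$ satisfy $\tilde x^{k+1}=T_k(\tilde x^k)+\lambda_{k+1}v^{k+1}$. This is update (I) or (II′), so Theorem 3.4 applies to them. Also $\tilde x^k-x^k\to0$. $\square$

By Lemma 2.4(ii), directions with bounded partial sums may be used with $\lambda_k=(k+1)^{-p}$ for any $p>1/2$.

### 4.2. Necessity of the class $\mathcal E$

For the rest of this section, fix $\gamma\in(0,2)$, $\nu\in(0,1)$ and one of the three updates. Take $e_1^k=0$ and $e_2^k=e^k$. When $C=\mathcal H$, we have $d^k=\beta_kF(y^k)$, so the three updates coincide.

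**Definition 4.2.** A sequence $\{e^k\}\subset\mathcal H$ is *harmless* if Algorithm 3.1 converges weakly to a solution for every problem satisfying Conditions 1.1 and 1.2, every starting point, and all step sizes satisfying (1.5) and $\sum_k\beta_k^2=\infty$.

For a planar rotation, one step turns the iterate through an angle of order $\beta_k$ and shortens it by a fraction of order $\beta_k^2$. We will choose the angles so that the perturbations accumulate. The difficulty is that the iterate turns in one direction only, while the test sequences of Lemma 2.5 move both up and down. The next lemma overcomes this by writing a test sequence as an average of one-directional rotations.

**Lemma 4.3.** *Let $w_{m-1},\dots,w_n\in[-\frac12,\frac12]$. For $m\le k\le n$, let $\omega_k>|w_k-w_{k-1}|$ and $\varepsilon^k\in\mathbb C$. Then there are real numbers $\varphi_{m-1},\dots,\varphi_n$ such that $0<\varphi_k-\varphi_{k-1}\le4\omega_k$ for $m\le k\le n$, and*

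$$\Big|\sum_{k=m}^n\varepsilon^k\exp(i\varphi_k)\Big|\ge\frac12\Big|\sum_{k=m}^n\varepsilon^kw_k\Big|.$$

*Proof.* Let $G_k(\varphi)=\varphi+w_k\sin\varphi$, the function in Kepler's equation. It is an increasing bijection of $\mathbb R$, with $G_k'\ge1/2$ and $G_k(\varphi+2\pi)=G_k(\varphi)+2\pi$. For $s\in[0,2\pi]$ define

$$\varphi_k(s)=G_k^{-1}\Big(s+\sum_{j=m}^k\omega_j\Big),\qquad m-1\le k\le n.$$

For $m\le k\le n$,

$$G_k(\varphi_k(s))-G_k(\varphi_{k-1}(s))=\omega_k-(w_k-w_{k-1})\sin\varphi_{k-1}(s)\in(0,2\omega_k).$$

So the bounds on the increments hold for every $s$.

As $s$ runs over $[0,2\pi]$, the value $\varphi_k(s)$ runs over an interval of length $2\pi$. A change of variables gives

$$\frac1{2\pi}\int_0^{2\pi}\exp(i\varphi_k(s))\,ds=\frac1{2\pi}\int_0^{2\pi}\exp(i\varphi)(1+w_k\cos\varphi)\,d\varphi=\frac{w_k}2.$$

The continuous function $s\mapsto\sum_k\varepsilon^k\exp(i\varphi_k(s))$ thus has mean $\frac12\sum_k\varepsilon^kw_k$. Choose $s$ where its modulus is largest. $\square$

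**Theorem 4.4.** *Let $\dim\mathcal H\ge2$, and suppose that $\{\langle e^k,v\rangle\}\notin\mathcal E(\mathbb R)$ for some unit vector $v$. Then there are a skew-symmetric linear map $F$ of norm $\nu$ and step sizes $\beta_k\in(0,1]$, with $\beta_k=1$ infinitely often, such that for $C=\mathcal H$ the sequence $\{x^k\}$ is unbounded for every $x^0$.*

Such a problem satisfies Conditions 1.1 and 1.2, and such step sizes satisfy (1.5) and $\sum_k\beta_k^2=\infty$.

*Proof.* **Step 1: the iteration.** Identify a plane containing $v$ isometrically with $\mathbb C$, so that $v=1$. Let $\Pi$ be the orthogonal projection onto this plane, and put

$$F(x)=i\nu\Pi x,\qquad\xi^k=\Pi x^k,\qquad\varepsilon^k=\Pi e^k.$$

Then $\operatorname{Re}\varepsilon^k=\langle e^k,v\rangle$. With $\tau=\nu\beta_k$, we have $u^k=i\tau\xi^k$ and $d^k=(1-i\tau)u^k$. If $\xi^k\ne0$, then $\rho_k=1/(1+\tau^2)$. Hence, whether or not $\xi^k=0$,

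$$\xi^{k+1}=\mu(\beta_k)\xi^k+\varepsilon^k,\qquad\mu(\beta)=1-\gamma\frac{\tau^2+i\tau}{1+\tau^2},\quad\tau=\nu\beta.\tag{4.1}$$

For $0<\beta\le1$, the number $\mu(\beta)$ has positive real part and negative imaginary part, and

$$|\mu(\beta)|^2=1-\gamma(2-\gamma)\frac{\tau^2}{1+\tau^2}.$$

Write $\mu(\beta)=|\mu(\beta)|\exp(-i\theta(\beta))$ with $\theta(\beta)\in(0,\pi/2)$. Then $\theta(\beta)\ge\sin\theta(\beta)\ge\gamma\tau/2$, so

$$0\le1-|\mu(\beta)|\le\tau^2\le4\theta(\beta)^2/\gamma^2.\tag{4.2}$$

The function $\theta$ is continuous and tends to $0$ as $\beta\to0$. It therefore takes every value in $(0,\theta_*]$, where $\theta_*=\theta(1)$. Put $\kappa=\theta_*/8<1/2$.

**Step 2: the step sizes.** We construct blocks of indices $[m_j,n_j]$ for $j\ge1$, starting from $m_1=0$. Given $m_j$, Lemma 2.5 provides a sequence $w$, supported in some $[m_j,n_j]$, with

$$\|w\|_*\le\kappa,\qquad\Big|\sum_k\varepsilon^kw_k\Big|\ge\Big|\sum_k\langle e^k,v\rangle w_k\Big|\ge2j.$$

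On this block put $\omega_k=|w_k-w_{k-1}|+\kappa(n_j-m_j+1)^{-1/2}$, so that $\sum_{k=m_j}^{n_j}\omega_k^2\le4\kappa^2$. Lemma 4.3 gives phases whose increments $\theta_k=\varphi_k-\varphi_{k-1}$ are positive and satisfy

$$\sum_{k=m_j}^{n_j}\theta_k^2\le64\kappa^2=\theta_*^2,\qquad\Big|\sum_{k=m_j}^{n_j}\varepsilon^k\exp(i\varphi_k)\Big|\ge j.\tag{4.3}$$

In particular, $\theta_k\in(0,\theta_*]$. For each $k$ in the block, choose $\beta_k\in(0,1]$ with $\theta(\beta_k)=\theta_k$. Then set $\beta_{n_j+1}=1$ and $m_{j+1}=n_j+2$. These step sizes do not depend on $x^0$.

**Step 3: unboundedness.** Fix $j$, and put $X_k=\exp(i\varphi_{k-1})\xi^k$ for $m_j\le k\le n_j+1$. By (4.1),

$$\varepsilon^k\exp(i\varphi_k)=X_{k+1}-X_k+(1-|\mu(\beta_k)|)X_k,\qquad m_j\le k\le n_j.$$

Summing over the block and using (4.2) and (4.3), we get

$$j\le\Big(2+\frac{4\theta_*^2}{\gamma^2}\Big)\max_{m_j\le k\le n_j+1}|\xi^k|.$$

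Since $j$ is arbitrary, $\{x^k\}$ is unbounded. $\square$

**Corollary 4.5.** *Let $\dim\mathcal H\ge2$, and let $\{e^k\}$ lie in a finite-dimensional subspace of $\mathcal H$. Then $\{e^k\}$ is harmless if and only if it belongs to $\mathcal E(\mathcal H)$.*

*Proof.* Sufficiency follows from Theorem 3.4. If $\{e^k\}\notin\mathcal E(\mathcal H)$, then one of its finitely many coordinates in an orthonormal basis of the subspace lies outside $\mathcal E(\mathbb R)$. Theorem 4.4 then applies. $\square$

This argument also proves Theorem 1.4(b).

**Remark 4.6.** The condition $\sum_k\beta_k^2=\infty$ cannot be dropped. In (4.1), let $\varepsilon^k=0$, $\xi^0\ne0$, $\beta_k\le1$ and $\sum_k\beta_k^2<\infty$. By (4.2), $\prod_k|\mu(\beta_k)|>0$. The unperturbed iterates therefore stay at a positive distance from the solution set $\ker\Pi$, although (1.5) holds.

### 4.3. Step sizes bounded away from zero

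Theorem 4.4 uses variable step sizes. We now show that the exponent $2$ in (1.6) is optimal for constant step sizes as well.

**Theorem 4.7.** *Let $\mathcal H=\mathcal H_0\times\mathbb R$ for a Hilbert space $\mathcal H_0$, and let $C=\mathcal H$. There is a monotone $3$-Lipschitz mapping $F$, with $SOL(C,F)=\{0\}\times[0,\infty)$, that has the following property. If*

$$0<\underline\beta\le\beta_k\le\nu/3,\qquad e^k=(\varepsilon^k,0),\qquad\sum_k\|\varepsilon^k\|^2=\infty,$$

*then $\|x^k\|\to\infty$ for every $x^0\in\mathcal H_0\times[0,\infty)$.*

*Proof.* Put $q(\xi)=\min\{\|\xi\|,1\}$ and $\psi(s)=1/(1+\exp s)$, and define

$$F(\xi,s)=\big(\xi,\ \min\{s,0\}-q(\xi)^2\psi(s)\big).$$

The zeros of $F$ are as stated. Its second component is $2$-Lipschitz in $\xi$ and $\frac54$-Lipschitz in $s$, so $F$ is $3$-Lipschitz.

To check monotonicity, fix $x$ and a direction $x'=(\xi',s')$. The function $t\mapsto\langle F(x+tx'),x'\rangle$ is Lipschitz. Since $-\psi'(s)=\exp(s)\psi(s)^2$, its derivative is almost everywhere at least

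$$\|\xi'\|^2-2q\psi\|\xi'\|\,|s'|+\big(\mathbf 1_{\{s<0\}}+\exp(s)q^2\psi^2\big)s'^2,$$

where $s$, $q$ and $\psi$ are evaluated at $x+tx'$. Because $q\psi\le1$, the last bracket is at least $q^2\psi^2$. The derivative is thus at least $(\|\xi'\|-q\psi|s'|)^2\ge0$, and $F$ is monotone.

Rule (1.5) holds, so $1/2\le\rho_k\le1/(1-\nu)$. Hence $\{h_k\}$ lies in a compact subinterval of $(0,\infty)$. Write $x^k=(\xi^k,s^k)$. If $s^k\ge0$, then $y^k=((1-\beta_k)\xi^k,\tilde s^k)$ with $s^k\le\tilde s^k\le s^k+1$, and

$$\begin{aligned}
\xi^{k+1}&=\big(1-h_k(1-\beta_k)\big)\xi^k+\varepsilon^k,\\
s^{k+1}&=s^k+h_k\,q\big((1-\beta_k)\xi^k\big)^2\psi(\tilde s^k).
\end{aligned}$$

By induction, $\{s^k\}$ is nonnegative and nondecreasing.

Suppose that $\{s^k\}$ is bounded. The second equation then gives $\sum_kq((1-\beta_k)\xi^k)^2<\infty$. Since $1-\beta_k\ge2/3$, it follows that $\sum_k\|\xi^k\|^2<\infty$. The first equation now gives $\sum_k\|\varepsilon^k\|^2<\infty$, a contradiction. Hence $s^k\to\infty$. $\square$

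**Corollary 4.8.** *Let $\dim\mathcal H\ge2$, and let $\tau_k\ge0$ tend to zero. The following are equivalent.*

*(i) Every sequence $\{e^k\}$ whose series converges and satisfies $\|\sum_{j\ge k}e^j\|\le\tau_k$ for all $k$ is harmless.*

*(ii) $\sum_k\tau_k^2<\infty$.*

*The equivalence remains true if Definition 4.2 is restricted to Lipschitz mappings and constant step sizes.*

*Proof.* Lemma 2.4(i) and Theorem 3.4 show that (ii) implies (i). If (ii) fails, write $\mathcal H=\mathcal H_0\times\mathbb R$ and take $e^k=(-1)^k(\tau_k+\tau_{k+1})v$, with a unit vector $v\in\mathcal H_0\times\{0\}$. The tails of this series are $(-1)^k\tau_kv$, and $\sum_k\|e^k\|^2=\infty$. Theorem 4.7 applies. $\square$

**Remark 4.9.** Two questions are not settled here. First, we do not know whether every harmless sequence spanning an infinite-dimensional subspace belongs to $\mathcal E(\mathcal H)$. Theorem 4.4 shows only that each of its scalar components belongs to $\mathcal E(\mathbb R)$. Second, we do not characterize the individual sequences tolerated when only constant step sizes are allowed. In both settings, Corollary 4.8 gives the exact condition in terms of tail bounds.

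## 5. Construction of inertial and compensated PC-algorithms

Taking $e_i^k=\alpha_k^{(i)}(x^k-x^{k-1})$, $i=1,2$, in update (II) gives the inertial algorithm iPC II-1 of [8], with $\rho_k$ truncated at zero. In [8, Theorem 5.3], the first inertial term must be both summable and bounded by a fraction of $\|x^k-y^k\|$. The latter bound involves $y^k$, which itself depends on $\alpha_k^{(1)}$. The conditions below can be enforced before the step is taken.

**Theorem 5.1.** *Let Conditions 1.1 and 1.2 hold, and let the step sizes satisfy (1.5) and $\sum_k\beta_k^2=\infty$. Suppose that $\alpha_k^{(i)}\ge0$ and*

$$\sum_k\big(\alpha_k^{(1)}\|x^k-x^{k-1}\|\big)^2<\infty,\qquad\sum_k\alpha_k^{(2)}\|x^k-x^{k-1}\|<\infty.$$

*Then the inertial algorithm converges weakly to a solution of (1.1).*

*Proof.* Apply Theorem 3.4 with $\eta_k=\|e_1^k\|$ and $\delta_k=0$. $\square$

Now suppose that each new iterate passes through a map $Q_k$ with $\|Q_k(x)-x\|\le\lambda_k$ for all $x$. Examples in $\mathbb R^n$ are rounding, and setting to zero all entries of modulus below $\lambda_k/\sqrt n$. For arbitrary maps of this kind one needs $\sum_k\lambda_k<\infty$. Following the error feedback principle [10], we carry the discarded part to the next iteration:

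$$b^0=0,\qquad x^{k+1}=Q_k\big(T_k(x^k)+b^k\big),\qquad b^{k+1}=T_k(x^k)+b^k-x^{k+1}.\tag{5.1}$$

**Theorem 5.2.** *Let Conditions 1.1 and 1.2 hold, and let the step sizes satisfy (1.5) and $\sum_k\beta_k^2=\infty$. If $\sum_k\lambda_k^2<\infty$, then the sequence $\{x^k\}$ of (5.1) converges weakly to a solution of (1.1). If moreover $\inf_k\beta_k>0$, then the ergodic rate is $O(1/t)$.*

*Proof.* We have $x^{k+1}=T_k(x^k)+b^k-b^{k+1}$ and $\|b^{k+1}\|\le\lambda_k$. This is update (I) or (II′) with a perturbation in $\mathcal E(\mathcal H)$, so Theorems 3.4 and 3.6 apply. $\square$
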